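# Computational Complexity of Nonconvex Minimization for Recovery of Sparse Signals on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of finding a sparse signal on $\mathbb S^2$ that matches given Fourier coefficients of degree at most $L$ to a given tolerance. We prove that the $\ell_q$ model with positive tolerance is strongly NP-hard for each fixed rational $q\in[0,1)$. This holds without a grid, and on every family of grids that has covering radius $O(1/L)$ and is computable in polynomial time. The measurement operator is fixed, and only the data encode the hard instance. We then consider positive cubature rules of degree $2L$ whose nodes have separation of order $1/L$. For fixed $q\in(0,1)$ and $\varepsilon,\eta>0$, polynomially many arithmetic operations give a signal whose objective value is at most $1+\varepsilon$ times the global minimum and which meets the tolerance on the degrees up to $(1-\eta)L$. If the $\ell_q$ null space property holds at this lower degree with a fixed constant, an iteration of the method converges geometrically to the true signal, up to a noise term.

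**Key words.** sparse recovery, super-resolution, spherical design, nonconvex minimization, NP-hardness, approximation scheme

**AMS subject classifications.** 90C26, 90C60, 68Q17, 65D32

## 1. Introduction

Point sources on the unit sphere $\mathbb S^2\subset\mathbb R^3$ are observed in astronomy and geophysics through instruments that record only low frequencies. A basic task is to explain such data by as few sources as possible.

Let $Y_{\ell,k}$, $0\le\ell\le L$, $1\le k\le2\ell+1$, be real orthonormal spherical harmonics. They span the space $\mathbb P_L$ of dimension $m=(L+1)^2$. By the addition theorem,
$$a(x):=(4\pi/m)^{1/2}\big(Y_{\ell,k}(x)\big)_{\ell,k}\in\mathbb R^m$$
is a unit vector. A *signal* is a finite sum $\mu=\sum_l\alpha_l\delta_{y_l}$ with distinct atoms $y_l\in\mathbb S^2$ and nonzero real amplitudes. For $0\le q<1$, put $a(\mu)=\sum_l\alpha_la(y_l)$ and $\|\mu\|_q^q=\sum_l|\alpha_l|^q$. We set $|0|^0=0$, so the case $q=0$ counts nonzero entries. Given $c\in\mathbb R^m$ and $\sigma\ge0$, the recovery problem is
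$$\min\ \|\mu\|_q^q\quad\text{s.t.}\quad\|a(\mu)-c\|_2\le\sigma.\tag{1}$$

Chen and Womersley [8] place the signal on nodes $\mathcal X_n=\{x_1,\dots,x_n\}$ with weights $w_j>0$. With $Y=(Y_{\ell,k}(x_j))$, $W=\operatorname{diag}(w)$, and $A=YW^{1/2}$, their model is
$$\min\ \|v\|_q^q\quad\text{s.t.}\quad\|Av-c\|_2\le\sigma.\tag{2}$$
They advocate $0<q<1$ and spherical designs, and they prove an error bound under a null space inequality. The guarantee for their algorithm is that its accumulation points are KKT points. This leaves open whether (2) can be solved globally, and whether an efficient algorithm can attain the error bound.

For general matrices, (2) and its penalized form are NP-hard [7, 14, 19], and the case $q=0$ is hard even to approximate [12]. Those reductions construct the matrix, so they do not apply to (1) or to the matrices in (2). Efficient methods are known for separated supports [4, 6], for exact data with few atoms [17], and for Gram matrices of constant bandwidth [11]. We know of no earlier hardness theorem for complete low-frequency data on $\mathbb S^2$, nor of a global approximation guarantee for (2).

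*Example* 1.1. Let $\lambda=1/(1-q)$, $\tau=(1+\lambda)/2$, and
$$F(\mu)=\|a(\mu)-c\|_2^2-\|c\|_2^2+\lambda\|\mu\|_q^q,\qquad\psi(t)=t^2-2\tau t+\lambda|t|^q.\tag{3}$$
For $t>0$, the function $\psi(t)/t$ has positive second derivative and a double zero at $1$. Hence $\psi\ge0$ on $\mathbb R$. If $c=\tau a(x)$, projection onto $a(x)$ gives $F(\mu)\ge\psi(\langle a(\mu),a(x)\rangle)\ge0$. Thus both $0$ and $\delta_x$ minimize $F$, and a single source can store one bit.

The main contributions are the following.

* For fixed rational $q\in[0,1)$, problem (1) with $\sigma>0$ is strongly NP-hard. So is (2) with equal weights, on every polynomial time computable family of nodes with covering radius $O(1/L)$ (Theorem 3.4 and Corollary 3.5).
* For well-separated positive cubature rules of degree $2L$ and $0<q<1$, problem (2) has an approximation scheme, provided the output need not fit a fixed, arbitrarily small fraction of the top degrees (Theorem 4.2).
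* In the same setting, a null space property for the remaining degrees implies recovery in polynomial time (Theorem 5.1).

The hardness proof couples many copies of Example 1.1 through the oscillating tail of the low-pass kernel. Binary spin models [3], chains of spins that act as one variable [10], and couplings determined by position [20] are known devices. Here each chain also acts as a phased antenna array, which allows any graph to be encoded. The algorithm uses the shifting technique of [2, 16]. A related passage from approximation to exact solution of stable instances appears in [1].

Section 2 collects estimates for node sets and kernels. Sections 3, 4, and 5 treat hardness, approximation, and recovery, respectively.

## 2. Node sets and kernels for spherical signal recovery

Write $\operatorname{dist}$ for geodesic distance. The *separation* of $\mathcal X_n$ is $\min_{i\ne j}\operatorname{dist}(x_i,x_j)$, and its *covering radius* is $\max_x\min_j\operatorname{dist}(x,x_j)$. A positive cubature rule exact on $\mathbb P_{2L}$ satisfies $AA^T=I$ and has covering radius $O(1/L)$ [21]. If its weights are equal, its nodes form a spherical $2L$-design. Such designs exist with $n=O(L^2)$ and separation of order $1/L$ [5].

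We use three kernels. The first is
$$\kappa_L(x,y):=\langle a(x),a(y)\rangle=\frac1{(L+1)^2}\sum_{\ell=0}^L(2\ell+1)P_\ell(x\cdot y),$$
where $P_\ell$ is the Legendre polynomial. Its planar limit is $\Lambda(r)=2J_1(r)/r=\int_0^12sJ_0(rs)\,ds$. Standard properties of Bessel functions give
$$\Lambda(r)=\sqrt{8/\pi}\,r^{-3/2}\cos(r-3\pi/4)+O(r^{-5/2}),\qquad\Lambda'(r)=O(r^{-3/2})\qquad(r\ge1),\tag{4}$$
$$1-\Lambda(r)\ge C^{-1}\min(1,r^2),\qquad1+\Lambda(r)\ge C^{-1}\qquad(r\ge0).\tag{5}$$

**Lemma 2.1.** *If $r=L\operatorname{dist}(x,y)$, then $|\kappa_L(x,y)-\Lambda(r)|\le(r+r^2)/L$.*

*Proof.* Let $\theta=r/L$. The numbers $\cos\theta+\mathrm i\sin\theta\cos\phi$ and $e^{\mathrm i\theta\cos\phi}$ lie in the unit disc and differ by at most $\theta^2$. The averages over $\phi$ of their $\ell$th powers are $P_\ell(\cos\theta)$ and $J_0(\ell\theta)$, which therefore differ by at most $\ell\theta^2\le r^2/L$.

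Next, $(2\ell+1)/(L+1)^2$ is the integral of $2s$ over $[\ell/(L+1),(\ell+1)/(L+1)]$. This interval contains $\ell/L$, so on it $|J_0(\ell\theta)-J_0(rs)|\le r/L$. Sum over $\ell$. ∎

The second kernel is the normalized Fejér kernel
$$T_p(\theta)=\Big(\frac{\sin(p\theta/2)}{p\sin(\theta/2)}\Big)^2,\qquad T_p(0)=1,\qquad0\le T_p(\theta)\le\min\Big(1,\frac{\pi^2}{p^2\theta^2}\Big)\quad(|\theta|\le\pi).\tag{6}$$
It is a polynomial of degree $p-1$ in $\cos\theta$. For $p\ge2$, it satisfies $1-T_p(\theta)\ge C^{-1}\min(1,p^2\theta^2)$.

For the third, let $\varphi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$, and zero on $[2,\infty)$. By [18], for all $\beta>0$ and $N\ge1$,
$$\Big|\sum_\ell\varphi(\ell/N)(2\ell+1)P_\ell(\cos\theta)\Big|\le C_{\varphi,\beta}N^2(1+N\theta)^{-\beta},\qquad0\le\theta\le\pi.\tag{7}$$

## 3. Hardness of recovery

We reduce from the NP-complete problem of deciding whether a graph has an independent set of a given size [13]. Let $G$ have vertices $1,\dots,k$ and independence number $\operatorname{ind}(G)$. We may assume that $k$ is large.

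Fix a rational $q\in[0,1)$ and $h>0$. In this section, $C$ and all implied constants depend only on $q$ and $h$.

### 3.1. Encoding a graph

Given real numbers $t_1<\dots<t_K$ and $\xi_i,\vartheta_i,H_i$, define for $i<i'$
$$I_{ii'}=I_{i'i}=(t_{i'}-t_i)^{-3/2}\cos\Big(\vartheta_{i'}-\vartheta_i+\frac{(\xi_{i'}-\xi_i)^2}{2(t_{i'}-t_i)}-\frac{3\pi}4\Big),$$
and let
$$E(z)=\sum_{i<i'}I_{ii'}z_iz_{i'}+\sum_iH_iz_i,\qquad z\in\{0,1\}^K.$$
The coupling $I_{ii'}$ is the form that (4) takes for points close to a line.

**Lemma 3.1.** *Let $M=k^{14}$, $K=kM$, and $g=k^{-58}$. There are explicit parameters, bounded in modulus by $k^{49}$ and satisfying $t_{i+1}-t_i\ge1$, with the following properties.*

(i) *For each independent set $U$, some $z$ with exactly $M|U|$ ones has $E(z)\le-g|U|/2+g/20$.*

(ii) *Every $z$ has $E(z)\ge-g\operatorname{ind}(G)/2-g/20$.*

*Proof.* Write the indices as pairs $(u,j)$ in lexicographic order, with $1\le u\le k$ and $1\le j\le M$. The indices with a given $u$ form a *chain*. Set
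$$D=k^{47},\qquad\rho=k^{-7},\qquad\beta_{uv}=\frac{(u+v)^2}{8k^2}.$$
For an edge $u<v$, let
$$\zeta_{uv}=1,\qquad\zeta_{vu}=\Big(\frac{v-u}k\Big)^{3/2}e^{-\mathrm i(\beta_{uv}(v-u)D-3\pi/4)}.$$
For a nonedge, let $\zeta_{uv}=\zeta_{vu}=0$. Define
$$t_{uj}=uD+j,\qquad\xi_{uj}=\frac{u^2D}{2k},\qquad\vartheta_{uj}=2\rho\sum_{v\ne u}\operatorname{Re}\big(\zeta_{uv}e^{\mathrm i\beta_{uv}j}\big).$$
Finally, let $H_i=-\frac12\sum_{i'}I_{ii'}-g/(2M)$, where $i'$ runs over the other indices in the chain of $i$. Since $z_i^2=z_i$,
$$E(z)=-\frac12\sum_{\substack{i<i'\\\text{same chain}}}I_{ii'}(z_i-z_{i'})^2+\sum_{\substack{i<i'\\\text{different chains}}}I_{ii'}z_iz_{i'}-\frac g{2M}\sum_iz_i.\tag{8}$$

Within a chain, $\xi$ is constant and $|\vartheta_i|\le2k^{-6}$, so $I_{ii'}\le-\frac12|t_i-t_{i'}|^{-3/2}$. If $z$ is not constant on some chain, the first term of (8) is therefore at least $1/4$. The other terms are $O(K^2D^{-3/2}+gk)=o(1)$, so $E(z)>0$.

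It remains to consider the indicator $z$ of the union of the chains in a vertex set $U$. Fix $u<v$, and put $T=(v-u)D$ and $\beta=\beta_{uv}$. Then
$$\frac{(\xi_{vl}-\xi_{uj})^2}{2(t_{vl}-t_{uj})}=\frac{\beta T^2}{T+l-j}=\beta T-\beta(l-j)+O(M^2/D).$$
With $S_u(\beta)=\sum_je^{\mathrm i(\vartheta_{uj}-\beta j)}$, it follows that
$$\sum_{j,l}I_{(u,j)(v,l)}=T^{-3/2}\Big[\operatorname{Re}\Big(e^{\mathrm i(\beta T-3\pi/4)}\overline{S_u(\beta)}S_v(\beta)\Big)+O(M^4/D)\Big].\tag{9}$$

Expand $e^{\mathrm i\vartheta_{uj}}=1+\mathrm i\vartheta_{uj}+O(k^2\rho^2)$. The resulting terms of $S_u(\beta)$ have frequencies $-\beta$ and $\pm\beta_{uv'}-\beta$. Only $\beta_{uv}-\beta$ vanishes. The others have modulus in $[1/(8k^2),1]$, so their geometric sums are $O(k^2)$. The same argument applies to $S_v$, and hence
$$S_u(\beta)=\rho M\big(\mathrm i\zeta_{uv}+O(k^{-5})\big),\qquad S_v(\beta)=\rho M\big(\mathrm i\zeta_{vu}+O(k^{-5})\big).$$
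Also, $M^4/D=k^{-5}\rho^2M^2$ and $g=\rho^2M^2(kD)^{-3/2}$. Thus (9) equals $g+O(gk^{-7/2})$ for an edge and $O(gk^{-7/2})$ for a nonedge.

If $U$ spans $e(U)$ edges, we obtain
$$E(z)=g\big(e(U)-|U|/2+O(k^{-3/2})\big).$$
This proves (i). Deleting an endpoint of each edge shows that $\operatorname{ind}(G)\ge|U|-e(U)$, which gives (ii). ∎

### 3.2. Placing the sources on the nodes

Let $d=k^{p_0}$, where the integer $p_0=p_0(q,h)$ is sufficiently large. The constants $C$ do not depend on $p_0$. Assume $L\ge d^{10}$, and put $\Gamma=\sqrt{8/\pi}\,d^{-3/2}$.

Moving a source to its nearest node can change its phase by a constant. The next lemma controls the phases by choosing the position and direction of the whole configuration.

**Lemma 3.2.** *Suppose $\mathcal X_n$ has covering radius at most $h/L$. In time polynomial in $L$ and $n$, one can find nodes, relabeled $x_1,\dots,x_K$, such that for $i\ne i'$,*
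$$d/2\le L\operatorname{dist}(x_i,x_{i'})\le d^2,\qquad\kappa_L(x_i,x_{i'})=\Gamma\big(I_{ii'}+O(k^Cd^{-1/100})\big).\tag{10}$$

*Proof.* Use geodesic normal coordinates at the north pole, multiplied by $L$. On the disc of radius $d^2/2$, Euclidean distance differs from $L\operatorname{dist}$ by $O(d^6/L^2)$. Let $Z$ be the image of the nodes. Every point of the disc of radius $d^2/3$ is within $2h$ of $Z$.

Let $e_\phi=(\cos\phi,\sin\phi)$ and $|Q|\le d^2/5$. Call $\phi$ *bad for $Q$* if the numbers $P\cdot e_\phi$ modulo $2\pi$, for $P\in Z$ with $|P-Q|\le d^{1/4}$, miss an arc of length $2d^{-1/100}$.

Among these points choose $N=\lfloor d^{1/9}\rfloor$ with mutual distances at least $N$. Let $\chi_j(\phi)$ be the mean of $e^{\mathrm ijP\cdot e_\phi}$ over the chosen points. For uniform $\phi$ and $j\ge1$,
$$\mathbb E|\chi_j|^2=N^{-2}\sum_{P,P'}J_0(j|P-P'|)\le CN^{-1/2}.$$
Take $p=\lceil2\pi^2d^{1/50}\rceil$. By (6), the function $pT_p(\theta)=\sum_{|j|<p}(1-|j|/p)e^{\mathrm ij\theta}$ is at most $1/2$ for $d^{-1/100}\le|\theta|\le\pi$. If $\phi$ is bad, center this function on a missed arc and average over the chosen points. This gives $\sum_{j=1}^{p-1}|\chi_j(\phi)|\ge1/4$. By Markov's inequality,
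$$\Pr(\phi\text{ is bad for }Q)\le CpN^{-1/4}\le Cd^{-1/200}.$$

Now choose an origin $O$ uniformly in the disc of radius $d^2/10$, and independently rotate the axes through a uniform angle $\phi$. Let $Q_i$ have coordinates $(dt_i,\sqrt d\,\xi_i)$ in this frame. Conditional on $\phi$, the density of $Q_i$ is at most four times the uniform density on the disc of radius $d^2/5$. Hence $\phi$ is bad for some $Q_i$ with probability at most $4CKd^{-1/200}<1$.

In some frame, therefore, there are nodes with coordinates $(X_i,X_i')$ satisfying
$$X_i=dt_i+O(d^{1/4}),\qquad X_i'=\sqrt d\,\xi_i+O(d^{1/4}),\qquad X_i\equiv\vartheta_i+O(d^{-1/100})\pmod{2\pi}.$$
After doubling the tolerances, we can find such nodes by testing a grid of values $(O,\phi)$ with spacing $d^{-3}$.

For $i<i'$, expansion of the square root shows that the distance between the two points is
$$X_{i'}-X_i+\frac{(\xi_{i'}-\xi_i)^2}{2(t_{i'}-t_i)}+O(k^Cd^{-1/4}).$$
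Lemma 2.1 and (4) now give (10). ∎

### 3.3. Reduction to unit sources

For $z\in\{0,1\}^K$, put $\mu_z=\sum_iz_i\delta_{x_i}$. We show that no other signal does appreciably better than these. When $q=0$, a competing signal may have arbitrarily large amplitudes, so the proof uses polynomials that vanish exactly at its distant atoms.

**Lemma 3.3.** *Let $c=\sum_i(\tau+b_i)a(x_i)$, where $|b_i|\le d^{-5/4}$. Then every signal $\mu$ on $\mathbb S^2$ satisfies*
$$F(\mu)\ge\min_zF(\mu_z)-d^{-2}.$$

*Proof.* In this proof, $o(1)$ stands for $O(k^Cd^{-1/4})$. Since $F(0)=0$, we may assume $F(\mu)<0$. We may also assume that $\mu$ minimizes $F$ among signals supported in its support. Such a minimum exists by coercivity if $q>0$, and by comparison of finitely many least squares problems if $q=0$.

For $q>0$, the second order condition in each amplitude gives
$$|\alpha_l|\ge\alpha_*:=(q/2)^{1/(2-q)},$$
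as in [9]. For $q=0$, read $\alpha_*^q$ as $1$ below. From $F(\mu)<0$, the residual $R=c-a(\mu)$ satisfies $\|R\|_2\le\|c\|_2\le CK$, and $\mu$ has $N\le CK^2$ atoms.

Say that an atom is *near* $x_i$ if its distance from $x_i$ is less than $d/(6L)$. We first prove that every atom is near some $x_i$, and that no two atoms are near the same $x_i$.

Identify $f\in\mathbb R^m$ with the polynomial $f(y)=\langle f,a(y)\rangle$, so that $\|f\|_2^2=(m/4\pi)\int_{\mathbb S^2}f^2$. Put $p=\lceil L/\sqrt d\rceil$, $L_1=L-Np$, and
$$f_i(y)=\kappa_{L_1}(x_i,y)\prod_{y_l\text{ not near }x_i}\big(1-T_p(\operatorname{dist}(y,y_l))\big).$$
Then $f_i\in\mathbb P_L$ and $|f_i|\le1$. Moreover,
$$\|f_i\|_2\le\frac{L+1}{L_1+1}\le1+CK^2d^{-1/2},\qquad\langle f_i,a(x_i)\rangle=f_i(x_i)\ge1-CK^2/d.$$
Hence $\|f_i-a(x_i)\|_2=o(1)$.

Let $\gamma_i=\langle f_i,a(\mu)\rangle$. Only atoms near $x_i$ contribute, so
$$|\gamma_i|\le\sum_{y_l\text{ near }x_i}|\alpha_l|.$$
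The Gram matrix of the vectors $a(x_i)$ is $I+o(1)$. Therefore $\|c\|_2^2=K\tau^2+o(1)$ and
$$\langle R,a(x_i)\rangle=\langle R,f_i\rangle+o(1)=\tau-\gamma_i+o(1).$$
It follows that $\|R\|_2^2\ge\sum_i(\tau-\gamma_i)^2-o(1)$. Substitution in $F(\mu)<0$ yields
$$\sum_i\psi(\gamma_i)+\lambda\sum_i\Big(\sum_{y_l\text{ near }x_i}|\alpha_l|^q-|\gamma_i|^q\Big)+\lambda\sum_{\text{other atoms}}|\alpha_l|^q\le o(1).$$
All terms are nonnegative. An atom in the last sum would contribute at least $\lambda\alpha_*^q$. Two atoms near one node would contribute at least $\lambda(2-2^q)\alpha_*^q$, because $s^q+t^q-(s+t)^q$ is nondecreasing in $s,t>0$. Both are impossible.

We can thus write $\mu=\sum_{i\in S}\alpha_i\delta_{y_i}$ with $y_i$ near $x_i$. These atoms are at least $d/(6L)$ apart. Their Gram matrix is $I+o(1)$, so $|\alpha_i|\le CK$. Expand
$$F(\mu)=\sum_{i\in S}\big[\alpha_i^2-2\tau\alpha_i\kappa_L(x_i,y_i)+\lambda|\alpha_i|^q\big]+V(\mu),\tag{11}$$
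where
$$V(\mu)=\sum_{\substack{i,i'\in S\\i\ne i'}}\alpha_i\alpha_{i'}\kappa_L(y_i,y_{i'})-2\sum_{i\in S}\alpha_i\Big(b_i\kappa_L(y_i,x_i)+\sum_{i'\ne i}(\tau+b_{i'})\kappa_L(y_i,x_{i'})\Big).$$
If $z$ is the indicator of $S$, then $V(\mu_z)=F(\mu_z)$.

By Lemma 2.1, replacing $\kappa_L$ by $\Lambda(L\operatorname{dist})$ in these expressions costs $O(k^Cd^{-6})$. Make this replacement, and put
$$r_i=L\operatorname{dist}(x_i,y_i),\qquad e_i=\min(1,|\alpha_i-1|+r_i).$$
The $i$th bracket in (11) becomes
$$\psi(|\alpha_i|)+2\tau|\alpha_i|\big(1-\operatorname{sign}(\alpha_i)\Lambda(r_i)\big)\ge C^{-1}e_i^2.$$
Here we used (5) and the bound $\psi(t)\ge C^{-1}(t-1)^2$, valid for $t\ge\alpha_*$ if $q>0$ and for all $t>0$ if $q=0$.

By (4), each term of $V$ is $O(k^Cd^{-5/4})$. The same bound holds for its Lipschitz constant in the amplitudes and the scaled distances. Thus $|V(\mu)-V(\mu_z)|\le k^Cd^{-5/4}\sum_ie_i$. Completing the square in each $e_i$ gives
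$$F(\mu)\ge F(\mu_z)-k^Cd^{-5/2}\ge F(\mu_z)-d^{-2}.\qquad∎$$

**Theorem 3.4.** *Fix a rational $q\in[0,1)$ and $h>0$. There are integers $k_0,p_1$ and a deterministic algorithm with the following property. Its input is a graph $G$ with $k\ge k_0$ vertices, an integer $1\le s_0<k$, a degree $L\ge k^{p_1}$, and a set $\mathcal X_n$ with covering radius at most $h/L$. In time polynomial in $L$ and $n$, it returns $c\in\mathbb Q^m$, a rational $\sigma>0$, and an integer $s$, with $O(\log L)$ bits per entry, such that:*

(i) *If $\operatorname{ind}(G)\ge s_0$, some sum $\mu$ of $s$ unit masses at distinct nodes satisfies $\|a(\mu)-c\|_2\le\sigma-1/L$.*

(ii) *If $\operatorname{ind}(G)<s_0$, no signal on $\mathbb S^2$ satisfies both $\|\mu\|_q^q\le s+1/L$ and $\|a(\mu)-c\|_2\le\sigma+1/L$.*

*Proof.* Take $p_1=10p_0$, apply Lemmas 3.1 and 3.2, and define $c$ as in Lemma 3.3 with
$$b_i=-\Gamma H_i-\tau\sum_{i'\ne i}\kappa_L(x_i,x_{i'}).$$
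Then $|b_i|\le k^Cd^{-3/2}\le d^{-5/4}$ and $\tau-\langle a(x_i),c\rangle=\Gamma H_i+O(k^Cd^{-3})$. Since $1+\lambda=2\tau$,
$$F(\mu_z)=2\sum_{i<i'}\kappa_L(x_i,x_{i'})z_iz_{i'}+2\sum_i\big(\tau-\langle a(x_i),c\rangle\big)z_i=2\Gamma\big(E(z)+O(k^Cd^{-1/100})\big).$$
For large $p_0$, both $|F(\mu_z)-2\Gamma E(z)|$ and $d^{-2}$ are at most $\Gamma g/20$. Set
$$s=Ms_0,\qquad\sigma^2=\|c\|_2^2-\lambda s+\Gamma g\big(\tfrac12-s_0\big).$$
Because $\tau^2\ge\lambda$ and $s\le K-M$, we have $1\le\sigma\le CK$.

If $\operatorname{ind}(G)\ge s_0$, Lemma 3.1(i) gives a $z$ with $s$ ones and $F(\mu_z)\le\Gamma g(\frac14-s_0)$. Equivalently,
$$\|a(\mu_z)-c\|_2^2\le\sigma^2-\Gamma g/4.$$
Otherwise, Lemmas 3.1(ii) and 3.3 give $F(\mu)\ge\Gamma g(\frac34-s_0)$ for every signal. Equivalently,
$$\|a(\mu)-c\|_2^2+\lambda\|\mu\|_q^q\ge\sigma^2+\lambda s+\Gamma g/4.$$
The margin $\Gamma g/4\ge d^{-2}$ is much larger than $K/L$, which proves (i) and (ii).

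All steps tolerate errors of size $L^{-C}$. Hence the nodes need only be read, and $c$ and $\sigma$ computed, to $O(\log L)$ bits. ∎

**Corollary 3.5.** *Fix a rational $q\in[0,1)$, and let $\sigma>0$ be part of the input.*

(i) *Problem (1) is strongly NP-hard.*

(ii) *For each $L$, fix a set of $L^{O(1)}$ nodes with covering radius $O(1/L)$, for example a spherical $2L$-design of that size. Use the weights $4\pi/n$, or any positive weights if $q=0$. If the nodes are computable in polynomial time, then (2) on these sets is strongly NP-hard. Without the computability assumption, a polynomial time algorithm for (2) on these sets implies $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Both statements remain true if the amplitudes are required to be nonnegative.*

*Proof.* Theorem 3.4 applies to every class of signals that contains the sums of unit masses at the nodes. For (i), use any explicit grid with covering radius $O(1/L)$.

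For equal weights, $Av=\sqrt{m/n}\,a(\sum_jv_j\delta_{x_j})$. So we rescale $c$ and $\sigma$ and round within the margins. For $q=0$, column scaling does not change the problem. If the nodes are not efficiently computable, their leading bits are supplied as advice. ∎

*Remark* 3.1. The proof also applies on the torus $\mathbb R^2/2\pi\mathbb Z^2$ with the frequencies $\omega\in\mathbb Z^2$, $|\omega|\le L$. A Riemann sum replaces Lemma 2.1, with error $O((1+r)/L)$. In Lemma 3.3, use a product of two Fejér kernels and take $L_1=L-2Np$.

## 4. Approximation algorithms

We now show that the problem becomes tractable after a small relaxation of the objective value and the degree. In this section and the next, we count operations on real numbers, including comparisons and powers.

**Assumption 4.1.** *The nodes and positive weights form a cubature rule exact on $\mathbb P_{2L}$, with $L\ge2$, and the separation is at least $\nu/L$.*

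Fix $0<\eta\le1/2$ and let $L'=\lfloor(1-\eta)L\rfloor$. Let $A'$ and $c'$ consist of the rows of $A$ and $c$ of degree at most $L'$. Put
$$\Omega=\{v:\|Av-c\|_2\le\sigma\}\ \subseteq\ \Omega'=\{v:\|A'v-c'\|_2\le\sigma\}.$$
Constants now depend only on $q,\nu,\eta$.

Choose $\varphi$ as in (7), vanishing on $[1+\eta,\infty)$. Let $D_\varphi=\operatorname{diag}(\varphi(\ell/L'))$ and $\Phi=A^TD_\varphi A$. Since $AA^T=I$,
$$A'\Phi=A'.\tag{12}$$
The columns of $A$ have norm at most one, so $w_j\le4\pi/m$. Write $\bar q=q$ if $q>0$, and $\bar q=1$ if $q=0$. Separation and (7), with $\beta=4/\bar q$, give
$$\sum_i|\Phi_{ij}|^{\bar q}\big(1+L\operatorname{dist}(x_i,x_j)\big)\le C_0\qquad\text{for all }j.\tag{13}$$

Given $0<\varepsilon\le1$, put $R=24C_0/\varepsilon$. Divide $\mathbb R^3$ into cubes of side $R/L$, shifted by $t(1,1,1)$ with $0\le t<R/L$. The cubes induce a partition $\mathcal P$ of the nodes into *cells*, each containing at most $N_0=C\varepsilon^{-2}$ nodes. At most $3n+1$ partitions occur.

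Let $\Phi_{\mathcal P}$ be the block diagonal part of $\Phi$, and let $\omega_j=\sum_i|(\Phi-\Phi_{\mathcal P})_{ij}|^{\bar q}$. For uniform $t$, the nodes $x_i$ and $x_j$ lie in different cells with probability at most $3L\operatorname{dist}(x_i,x_j)/R$. Consequently,
$$\mathbb E\,\omega_j\le\varepsilon/8,\qquad\|(\Phi-\Phi_{\mathcal P})z\|_{\bar q}^{\bar q}\le\sum_j\omega_j|z_j|^{\bar q}.\tag{14}$$

The following algorithm searches the region $\|v-u\|_q^q\le B$. A correction vector $r$ compensates for the interactions between cells.

**Algorithm 4.1.** *Given $0<q<1$, $u\in\mathbb R^n$, $B>0$, and $\varepsilon$, set $b=A^TD_\varphi(c-Au)$. Perform Steps 1–3 for each partition $\mathcal P$.*

1. *For each cell $S$ and each $\beta=2^iB/n$ with $1\le2^i\le4n$, define $\Delta$ by $\Delta^q=\varepsilon\beta/(20(C_0+2)N_0)$. List all $z_S\in\Delta\mathbb Z^S$ and $\bar r_S\in\Delta\mathbb Z_{\ge0}^S$ with $\|z_S\|_q^q+\|\bar r_S\|_q^q\le2\beta$. For each listed option, let $r_j$ be the point of $[-\bar r_j,\bar r_j]$ nearest to $(b-\Phi_{\mathcal P}z)_j$. Give the option the price*
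$$\sum_{j\in S}\big(|u_j+z_j|^q-|u_j|^q+\omega_j|z_j|^q+|r_j|^q\big),$$
*rounded up to a multiple of $\varepsilon B/(4n)$.*

2. *Choose one option per cell, of least total price, subject to $\|\Phi_{\mathcal P}z+r-b\|_2\le\sigma$.*

3. *If such a choice exists, record $u+z-(\Phi-\Phi_{\mathcal P})z+r$.*

*Return a vector $\hat v$ of least $\|\cdot\|_q^q$ among $A^Tc$ and the recorded vectors.*

**Lemma 4.1.** *Under Assumption 4.1, Algorithm 4.1 uses at most $\exp(C\varepsilon^{-2}\log(2/\varepsilon))\,n^4\log n$ operations. It returns $\hat v\in\Omega'$ such that*
$$\|\hat v\|_q^q\le\|v\|_q^q+\varepsilon B\qquad\text{for every }v\in\Omega\text{ with }\|v-u\|_q^q\le B.$$

*Proof.* We have $A'b=c'-A'u$. By (12), each recorded vector $\tilde v$ satisfies
$$A'\tilde v-c'=A'(\Phi_{\mathcal P}z+r-b).$$
Thus $\tilde v\in\Omega'$. Also $A^Tc\in\Omega'$. By (14),
$$\|\tilde v\|_q^q\le\mathcal H(z,r):=\sum_j\big(|u_j+z_j|^q+\omega_j|z_j|^q+|r_j|^q\big).$$

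Take $v$ as in the statement and put $z^\circ=v-u$. Some partition has $\sum_j\omega_j|z_j^\circ|^q\le\varepsilon B/8$. For this partition, let $r^\circ=(\Phi-\Phi_{\mathcal P})z^\circ$. Then
$$\|\Phi_{\mathcal P}z^\circ+r^\circ-b\|_2=\|D_\varphi(Av-c)\|_2\le\sigma,\qquad\mathcal H(z^\circ,r^\circ)\le\|v\|_q^q+\varepsilon B/4.$$

We next round this pair to listed options without increasing the residual. In each cell choose the least allowed $\beta\ge\|z_S^\circ\|_q^q+\|r_S^\circ\|_q^q$. Since $\|z^\circ\|_q^q+\|r^\circ\|_q^q\le2B$, these values exist and sum to at most $5B$.

Round $z_S^\circ$ toward zero to obtain $z_S\in\Delta\mathbb Z^S$. Setting $r'=r^\circ+\Phi_{\mathcal P}(z^\circ-z)$ keeps the residual unchanged. Round each $|r'_j|$ up to a multiple $\bar r_j$ of $\Delta$. By (13),
$$\|\bar r_S\|_q^q\le\|r_S^\circ\|_q^q+(C_0+1)N_0\Delta^q,$$
so the option is listed. Since $r'_j\in[-\bar r_j,\bar r_j]$, the choice of $r_j$ in Step 1 does not increase the residual.

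The contribution of the cell to $\mathcal H$ increases by at most $(C_0+2)N_0\Delta^q=\varepsilon\beta/20$. The total increase is at most $\varepsilon B/4$, and rounding the prices loses at most another $\varepsilon B/4$. This proves the inequality.

Each cell has at most $(CN_0/\varepsilon)^{2N_0/q}\log n$ options. Their prices are $O(B)$ in modulus, so sums of rounded prices take $O(n^2/\varepsilon)$ values. The squared residual is a sum over cells. Step 2 is therefore solved by dynamic programming, storing the least squared residual for each total price. There are $O(n)$ partitions, each with at most $n$ cells, which gives the operation count. ∎

**Theorem 4.2.** *Under Assumption 4.1, each of the following can be computed in $\exp(C\varepsilon^{-2}\log(2/\varepsilon))\,n^5$ operations, where $C=C(q,\nu,\eta)$.*

(i) *For $0<q<1$ and any $c$ and $\sigma\ge0$, a vector $\hat v$ with*
$$\|A'\hat v-c'\|_2\le\sigma,\qquad\|\hat v\|_q^q\le(1+\varepsilon)\min_{v\in\Omega}\|v\|_q^q.$$

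(ii) *For $q=0$ and any $c$ and $s$, a vector $\hat v$ with at most $s$ nonzero entries such that*
$$\|A'\hat v-c'\|_2^2\le\|Av-c\|_2^2+\varepsilon\|v\|_2^2$$
*for every $v$ with at most $s$ nonzero entries.*

*Proof.* (i) If $\|c\|_2\le\sigma$, return zero. Otherwise let $\rho=\|c\|_2-\sigma$. Every $v\in\Omega$ satisfies $\|v\|_q\ge\|v\|_2\ge\rho$, and $\rho A^Tc/\|c\|_2\in\Omega$. Thus the minimum lies in $[\rho^q,n\rho^q]$.

Run Algorithm 4.1 with $u=0$, accuracy $\varepsilon/2$, and each $B=2^i\rho^q$ with $1\le2^i\le2n$. Keep the best output. One value of $B$ lies between the minimum and twice the minimum, so Lemma 4.1 applies.

(ii) The function $\mathcal R(v)=(Av-c)^TD_\varphi(Av-c)$ lies between $\|A'v-c'\|_2^2$ and $\|Av-c\|_2^2$. Define
$$\mathcal R_{\mathcal P}(v)=\mathcal R(v)-v^T(\Phi-\Phi_{\mathcal P})v+\sum_j\omega_jv_j^2.$$
The inequality $2|v_iv_j|\le v_i^2+v_j^2$ gives
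$$\mathcal R(v)\le\mathcal R_{\mathcal P}(v)\le\mathcal R(v)+2\sum_j\omega_jv_j^2.$$
Up to a constant, $\mathcal R_{\mathcal P}$ is a sum of quadratics on the cells, each bounded below. Minimize each quadratic on each of its at most $2^{N_0}$ supports, and allocate the $s$ entries among the cells by dynamic programming.

Keep the least value over all partitions. By (14), for each $v$ some partition has $2\sum_j\omega_jv_j^2\le\varepsilon\|v\|_2^2$. ∎

## 5. Conditions for recovery in polynomial time

Let the true signal $v^*\in\Omega$ be supported in a set $J$. The usual condition for recovery by global $\ell_q$ minimization is the null space property [15]. We use it at degree $L'$:
$$\|z_J\|_q^q\le\gamma\|z_{J^c}\|_q^q\qquad\text{whenever }A'z=0,\tag{15}$$
where $0\le\gamma<1$. Put
$$\theta=\frac{1-\gamma}{1+\gamma},\qquad\mathcal E=\frac{2n^{1-q/2}(2\sigma)^q}{1-\gamma}.$$
The quantity $\mathcal E$ is the error bound of [8, Lemma 3.1], where our $\gamma$ is written $\gamma^q$.

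**Theorem 5.1.** *Let $0<q<1$, and suppose that Assumption 4.1 and (15) hold. Given $A,c,\sigma,\gamma$, and without knowing $J$, one can compute $v^0,v^1,\dots$ such that*
$$\|v^i-v^*\|_q^q\le2^{-i}\theta^{-1}\|A^Tc\|_q^q+2\mathcal E.$$
*Each iterate costs at most $C(q,\nu,\eta,\gamma)\,n^5$ operations. In particular, for $\sigma=0$ the iterates converge geometrically to $v^*$.*

*Proof.* We first follow the splitting used in [8]. For $v\in\Omega'$, write $v-v^*=z+z'$, where $z'=A'^TA'(v-v^*)$ and $A'z=0$. Then $\|z'\|_2\le2\sigma$, so Hölder's inequality gives $\|z'\|_q^q\le n^{1-q/2}(2\sigma)^q$. By (15),
$$\|v\|_q^q\ge\|v^*\|_q^q-\|z_J\|_q^q+\|z_{J^c}\|_q^q-\|z'\|_q^q\ge\|v^*\|_q^q+\theta\|z\|_q^q-\|z'\|_q^q.$$
Since $1+1/\theta=2/(1-\gamma)$, this yields
$$\|v-v^*\|_q^q\le\theta^{-1}\big(\|v\|_q^q-\|v^*\|_q^q\big)+\mathcal E.\tag{16}$$

Set $v^0=A^Tc$ and $B_0=\theta^{-1}\|v^0\|_q^q+\mathcal E$. By (16), $\|v^0-v^*\|_q^q\le B_0$. If $B_0=0$, we are done.

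Otherwise obtain $v^{i+1}$ from Algorithm 4.1 with $u=v^i$, $B=B_i$, and $\varepsilon=\theta/2$, and put $B_{i+1}=B_i/2+\mathcal E$. If $\|v^i-v^*\|_q^q\le B_i$, Lemma 4.1 with $v=v^*$ and (16) give $\|v^{i+1}-v^*\|_q^q\le B_{i+1}$. Solving the recursion finishes the proof. ∎

For small $q$, condition (15) holds for supports that have order $L^2$ elements and contain neighboring nodes, as the next result shows.

**Proposition 5.2.** *Suppose Assumption 4.1 holds with equal weights, and let $r\ge1$ be an integer. There is $q_0=q_0(r,\nu)>0$ with the following property. For $0<q<q_0$ there are $\Delta$ and $L_0$, depending only on $q,r,\nu$, such that (15) holds with $\gamma=1/3$ whenever $L\ge L_0$ and every cap of radius $\Delta/L$ contains at most $r$ nodes of $J$.*

*Proof.* Let $A'z=0$ and $j\in J$. Let $\mathcal B_j$ index the nodes within $\Delta/L$ of $x_j$. Let $S$ index the $16r$ entries of largest modulus in $\mathcal B_j\setminus\{j\}$, or all of them if there are fewer.

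With $p=\lfloor L/(64r)\rfloor$, the polynomial
$$\prod_{i\in S}\frac{1-T_p(\operatorname{dist}(x,x_i))}{1-T_p(\operatorname{dist}(x_j,x_i))}$$
is bounded by a constant depending only on $r$ and $\nu$. Multiply it by the kernel (7), with a fixed cutoff and $N=\lfloor L/8\rfloor$, centered at $x_j$ and normalized to equal one there. The product $f$ has degree at most $L'$, so $\sum_iz_if(x_i)=0$.

We have $f(x_j)=1$, $f=0$ on $S$, and $\sum_i|f(x_i)|\le C_1(r,\nu)$. Each entry in $\mathcal B_j\setminus(S\cup\{j\})$ satisfies $|z_i|^q\le\|z_{\mathcal B_j}\|_q^q/(16r)$. Using (7) with $\beta=3/q$ outside the cap, we obtain
$$|z_j|^q\le\frac{C_1^q}{16r}\|z_{\mathcal B_j}\|_q^q+C(q,r,\nu)\sum_{i\notin\mathcal B_j}\frac{|z_i|^q}{(1+L\operatorname{dist}(x_i,x_j))^3}.$$
Choose $q_0\le1$ so that $C_1^{q_0}\le2$, and sum over $j\in J$. Each node belongs to at most $r$ of the sets $\mathcal B_j$, so
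$$\|z_J\|_q^q\le\Big(\frac18+\frac{C(q,r,\nu)}\Delta\Big)\|z\|_q^q.$$
For large $\Delta$ the factor is at most $1/4$, which gives $\gamma=1/3$. ∎

## 6. Concluding remarks

With a positive tolerance, sparse recovery from low order Fourier coefficients on $\mathbb S^2$ is NP-hard. Neither a good choice of nodes nor removal of the grid avoids this. On well-separated cubature nodes, however, the global $\ell_q$ minimum can be matched to any fixed factor above one after a small fraction of the degrees is given up. A null space property with a fixed constant at the reduced degree then leads to recovery in polynomial time.

The constants in the algorithms are large, and no claim of practical efficiency is made. Two questions remain open. The hardness proof uses $\sigma>0$, so it does not cover exact data. We also do not know whether Theorem 4.2 holds with $L'=L$.
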